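\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}^{(d)}}
\newcommand{\nx}{\lfloor nx\rfloor}

\begin{document}

\title{A short proof of the invariance principle for \\ the spectrum of partial sample covariance operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aue, Rice and S\"onmez (2018) showed that the leading eigenvalues of the partial sample covariance operators of a weakly dependent functional time series obey a weak invariance principle. This paper gives a short proof of their theorem. It uses no maximal inequality or limit theorem in an infinite-dimensional space, and no perturbation bound for eigenfunctions. The main observation is that the eigenvalues can be linearized as soon as the centered operator partial sums grow more slowly than $k^{3/4}$. Because the uncentered summands are nonnegative operators, this rate follows from a variance bound evaluated along the cubes. The only weak convergence result quoted is the martingale invariance principle in $\mathbb{R}^d$. The argument needs just four moments and covers the whole unit interval.
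\end{abstract}

\section{Introduction}
\label{sec:intro}

The eigenvalues of a covariance operator record how the variation of a random curve is distributed over its principal components. If curves are observed sequentially, the stability of this distribution can be examined by recomputing the eigenvalues as the sample grows. Aue et al.\ (2018) built structural break tests on this idea. The tests are calibrated by their main result, Theorem~2.1, according to which the normalized vector of the $d$ largest partial sample eigenvalues converges weakly to a Brownian motion on $[\delta,1]$, for any $\delta\in(0,1)$.

The substance of that theorem is that the eigenvalues can be replaced, uniformly in the sample fraction, by partial sums of squared principal component scores. The original proof proceeds through seven lemmas and rests on two tools. The first is a maximal inequality of order larger than two for operator-valued sums, obtained by carrying the proofs of Berkes et al.\ (2011) over to Hilbert spaces. The second is an expansion of the eigenvalue equation, whose remainder is controlled by a perturbation bound for the empirical eigenfunctions. The effect of estimating the mean is the subject of a separate lemma, and a multivariate invariance principle of Aue et al.\ (2009) is quoted at the end.

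In this paper, both tools are removed. An eigenvalue differs from the Rayleigh quotient at the \emph{population} eigenfunction by at most a constant times the squared size of the perturbation. For this reason, a sharp bound on the centered operator partial sums is not needed. A bound of order $o(k^{3/4})$ after $k$ observations already gives an error of order $o(k^{3/2}/k)=o(k^{1/2})$. Such a bound holds along $k=m^3$ by a second moment calculation, and it extends to all $k$ because a sum of nonnegative operators is monotone. Adjoining a constant coordinate to the observations makes the same bound account for the sample mean.

The closest later work appears to be Dette and Kutta (2021), who linearized sequential eigenvalue estimates in order to test for relevant changes. Their argument also passes through the empirical eigenfunctions, and it assumes more than four moments and a stronger summability condition. Kao et al.\ (2018) treated covariance matrices, without trimming, by means of strong invariance principles. Another route is to combine a Hilbert space invariance principle, such as that of Berkes et al.\ (2013), with a perturbation argument in the manner of Mas and Menneteau (2003). This places the work in an infinite-dimensional tightness proof, which the present argument shows to be unnecessary.

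The individual devices used below are classical, and the contribution lies in observing that together they suffice. Lemma~\ref{lem-ray} is a crude form of the residual bounds of Temple (1928) and Kato (1949); much finer eigenvalue expansions are given in Wahl (2019). Interpolation between the terms of a subsequence by monotonicity is familiar from Etemadi (1981, 1983). Li et al.\ (2026) applied it, also with the exponent $3/4$, to the quadratic variation matrix of a finite-dimensional martingale. The coupling bound in Lemma~\ref{lem-var} is standard for the processes of H\"ormann and Kokoszka (2010), and the martingale decomposition in Lemma~\ref{lem-fclt} is due to Gordin (1969).

The paper proceeds as follows. Section~\ref{main} states the assumptions and results, Section~\ref{change-sec} records the consequence for testing, and Section~\ref{sec:conc} concludes. The linearization is proved in Appendix~\ref{proof-lin}, and the finite-dimensional step is carried out in Appendix~\ref{proof-joint}. Throughout, $H=L^2([0,1])$ and $u\otimes v$ is the operator $f\mapsto\langle v,f\rangle u$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the Hilbert space at hand, which for operators is the Hilbert--Schmidt class. Thus $\|u\otimes v\|=\|u\|\|v\|$, and the operator norm satisfies $\|\cdot\|_\op\le\|\cdot\|$. For a random element $Y$, write $\nu_p(Y)=(\E[\|Y\|^p])^{1/p}$.

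\section{Framework}
\label{main}

Consider observations $X_1,\ldots,X_n$ from the model
\begin{equation}\label{model}
X_i=\mu+\varepsilon_i,\qquad i\in\mathbb{Z},
\end{equation}
with $\mu\in H$ and centered $H$-valued errors $\varepsilon_i$. Serial dependence is restricted in the following way.

\begin{assumption}\label{as-dep}
(a) The errors have the form $\varepsilon_i=g(\epsilon_i,\epsilon_{i-1},\ldots)$, where the $\epsilon_i$ are iid elements of a measurable space $S$ and $g\colon S^\infty\to H$ is measurable.

(b) Let $\varepsilon_{i,\ell}$ be obtained from $\varepsilon_i$ by replacing $\epsilon_{i-\ell},\epsilon_{i-\ell-1},\ldots$ with iid copies that are independent of all the original innovations. Then, for some $p\ge4$,
\[
\sum_{\ell=0}^\infty\nu_p(\varepsilon_i-\varepsilon_{i,\ell})<\infty.
\]
\end{assumption}

Aue et al.\ (2018) impose this condition with $p>4$. Since $\nu_4\le\nu_p$, it is enough to work with $p=4$. The terms of the series do not depend on $i$. As $\varepsilon_{0,0}$ is an independent copy of the centered variable $\varepsilon_0$, Jensen's inequality gives $\nu_4(\varepsilon_0)\le\nu_4(\varepsilon_0-\varepsilon_{0,0})<\infty$. In particular, the covariance operator $c=\E[\varepsilon_0\otimes\varepsilon_0]$ exists. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and corresponding orthonormal eigenfunctions by $\varphi_j$.

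\begin{assumption}\label{as-gap}
The integer $d\ge1$ is such that $\gamma=\min_{1\le j\le d}(\lambda_j-\lambda_{j+1})>0$.
\end{assumption}

With $\bar X=n^{-1}\sum_{i=1}^nX_i$, the partial sample covariance operators are
\[
\hat c_x=\frac1n\sum_{i=1}^{\nx}(X_i-\bar X)\otimes(X_i-\bar X),\qquad x\in[0,1].
\]
Let $\hat\lambda_1(x)\ge\hat\lambda_2(x)\ge\cdots$ be the eigenvalues of $\hat c_x$, and set $\hat\bL_d(x)=(\hat\lambda_1(x),\ldots,\hat\lambda_d(x))^\top$ and $\bL_d=(\lambda_1,\ldots,\lambda_d)^\top$. The centered squared scores
\[
\theta_{i,j}=\langle\varepsilon_i\otimes\varepsilon_i-c,\varphi_j\otimes\varphi_j\rangle=\langle\varepsilon_i,\varphi_j\rangle^2-\lambda_j
\]
are collected in $\bT_i=(\theta_{i,1},\ldots,\theta_{i,d})^\top$. The next statement is Theorem~2.1 of Aue et al.\ (2018), with the boundary cases $p=4$ and $\delta=0$ included.

\begin{theorem}\label{thm-joint}
Under model \eqref{model} and Assumptions \ref{as-dep} and \ref{as-gap}, the series
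\[
\Sigma_d(j,j')=\sum_{i=-\infty}^\infty\mathrm{Cov}(\theta_{0,j},\theta_{i,j'}),\qquad j,j'=1,\ldots,d,
\]
converge absolutely and, for every $\delta\in[0,1)$,
\[
\sqrt n\Big(\hat\bL_d(x)-\frac{\nx}{n}\bL_d\colon x\in[\delta,1]\Big)
\Longrightarrow\big(\Sigma_d^{1/2}\bW(x)\colon x\in[\delta,1]\big)\qquad(n\to\infty).
\]
Here $\bW$ is a standard Brownian motion in $\mathbb{R}^d$, and the weak convergence takes place in the Skorohod space $D^d[\delta,1]$.
\end{theorem}

The matrix $\Sigma_d$ may be singular. Theorem~\ref{thm-joint} is reduced to a classical statement about partial sums in $\mathbb{R}^d$ by the following linearization, which holds with probability one.

\begin{theorem}\label{thm-lin}
Under the same conditions, for $j=1,\ldots,d$,
\[
\sqrt n\sup_{0\le x\le1}\bigg|\hat\lambda_j(x)-\frac{\nx}{n}\lambda_j-\frac1n\sum_{i=1}^{\nx}\theta_{i,j}\bigg|\to0
\quad\text{a.s.}\qquad(n\to\infty).
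\]
\end{theorem}

\section{Structural breaks in the spectrum}
\label{change-sec}

The joint test of Aue et al.\ (2018) rejects the constancy of the $d$ largest eigenvalues for large values of
\[
J_n(\delta)=\sup_{\delta\le x\le1}\kappa_n(x)^\top\hat\Sigma_d^{-1}\kappa_n(x),
\qquad
\kappa_n(x)=\sqrt n\Big(\hat\bL_d(x)-\frac{\nx}{n}\hat\bL_d(1)\Big),
\]
where $\hat\Sigma_d$ estimates $\Sigma_d$. If $G_n$ is the normalized process in Theorem~\ref{thm-joint}, then $\kappa_n(x)=G_n(x)-n^{-1}\nx G_n(1)$. Slutsky's lemma and the continuous mapping theorem therefore give the null limit, with or without trimming.

\begin{cor}
Suppose, in addition to the conditions of Theorem~\ref{thm-joint}, that $\Sigma_d$ is invertible and that $\hat\Sigma_d\to\Sigma_d$ in probability. Then, for every $\delta\in[0,1)$,
\[
J_n(\delta)\stackrel{D}{\to}\sup_{\delta\le x\le1}\sum_{j=1}^dB_j^2(x)\qquad(n\to\infty),
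\]
with independent standard Brownian bridges $B_1,\ldots,B_d$.
\end{cor}

\section{Conclusion}
\label{sec:conc}

Partial sample eigenvalues were linearized using Weyl's inequality, a variance bound and monotonicity. Serial dependence enters Theorem~\ref{thm-lin} only through the variance bound in Lemma~\ref{lem-var}. The linearization thus holds for any centered errors with common covariance operator $c$ that satisfy this bound, whether or not they are stationary. The original proof yields, as an intermediate step, a remainder of order $O_P(1/n)$ on $[\delta,1]$ for $\delta>0$. That rate is not recovered here, and the invariance principle does not require it.

\appendix

\section{Proof of Theorem \ref{thm-lin}}
\label{proof-lin}

For a compact, self-adjoint, nonnegative operator $a$ on $H$, let $\lambda_j[a]$ be its $j$th largest eigenvalue, counted with multiplicity. Besides the spectral theorem, the only fact needed about such operators is Weyl's inequality,
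\begin{equation}\label{weyl}
|\lambda_j[a]-\lambda_j[a']|\le\|a-a'\|_\op,\qquad j\ge1,
\end{equation}
which is immediate from the min--max formula.

\begin{lemma}\label{lem-ray}
Under Assumption \ref{as-gap}, every compact, self-adjoint, nonnegative operator $a$ satisfies
\[
\big|\lambda_j[a]-\langle a\varphi_j,\varphi_j\rangle\big|\le\frac8\gamma\|a-c\|_\op^2,\qquad j=1,\ldots,d.
\]
\end{lemma}

\begin{proof}
Put $\alpha=\lambda_j[a]$ and $e=\|a-c\|_\op$. By \eqref{weyl}, the vector $(a-\alpha)\varphi_j=(a-c)\varphi_j+(\lambda_j-\alpha)\varphi_j$ has norm at most $2e$. This settles the case $e>\gamma/4$, in which $2e\le8e^2/\gamma$.

If $e\le\gamma/4$, then \eqref{weyl} gives $|\lambda_i[a]-\alpha|\ge\gamma/2$ for all $i\ne j$, and in particular $\alpha\ge\gamma/2$. Hence every eigenvalue $t$ of $a$, zero included, satisfies $|t-\alpha|\le(2/\gamma)(t-\alpha)^2$. In an orthonormal basis $(u_i)$ of $H$ with $au_i=t_iu_i$, it follows that
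\[
|\langle(a-\alpha)\varphi_j,\varphi_j\rangle|
\le\sum_i|t_i-\alpha|\langle u_i,\varphi_j\rangle^2
\le\frac2\gamma\|(a-\alpha)\varphi_j\|^2\le\frac{8e^2}\gamma.\qedhere
\]
\end{proof}

Let $U_k=\sum_{i=1}^k\varepsilon_i$ and $A_k=\sum_{i=1}^k\varepsilon_i\otimes\varepsilon_i$. To treat both sums at once, define
\[
\eta_i=(1,\varepsilon_i)\in\mathbb{R}\oplus H,\qquad b=\E[\eta_0\otimes\eta_0],\qquad\rho_i=\eta_i\otimes\eta_i-b.
\]
In block form,
\begin{equation}\label{block}
V_k=\sum_{i=1}^k\rho_i=\begin{pmatrix}0&\langle U_k,\cdot\rangle\\ U_k&A_k-kc\end{pmatrix}.
\end{equation}
For $\ell\ge0$, let $\eta_\ell^*$ and $\rho_\ell^*$ be formed with $\varepsilon_{\ell,\ell}$ in place of $\varepsilon_\ell$, and put $\beta_\ell=\nu_2(\rho_\ell-\rho_\ell^*)$. Note that $\rho_\ell^*$ is centered and independent of $\cF_0$, where $\cF_i=\sigma(\epsilon_i,\epsilon_{i-1},\ldots)$.

\begin{lemma}\label{lem-var}
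Under Assumption \ref{as-dep}, $\sum_{\ell\ge0}\beta_\ell<\infty$, and $\E[\|V_k\|^2]\le Kk$ for some constant $K$ and all $k\ge1$.
\end{lemma}

\begin{proof}
Since $\rho_\ell-\rho_\ell^*=\eta_\ell\otimes(\eta_\ell-\eta_\ell^*)+(\eta_\ell-\eta_\ell^*)\otimes\eta_\ell^*$, the Cauchy--Schwarz inequality gives $\beta_\ell\le2\nu_4(\eta_0)\nu_4(\varepsilon_\ell-\varepsilon_{\ell,\ell})$, which is summable. By stationarity and $\E\langle\rho_0,\rho_\ell^*\rangle=0$,
\[
\E[\|V_k\|^2]\le2k\sum_{\ell=0}^\infty\big|\E\langle\rho_0,\rho_\ell-\rho_\ell^*\rangle\big|
\le2k\,\nu_2(\rho_0)\sum_{\ell=0}^\infty\beta_\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-cubes}
Under Assumption \ref{as-dep}, $\|U_k\|+\|A_k-kc\|_\op=o(k^{3/4})$ a.s.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-var}, the series $\sum_m m^{-9/2}\|V_{m^3}\|^2$ has expectation at most $K\sum_m m^{-3/2}<\infty$. Its terms thus tend to zero a.s., that is, $\|V_{m^3}\|=o(m^{9/4})$ a.s.

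For each unit vector $f\in\mathbb{R}\oplus H$, the sequence $\langle(V_k+kb)f,f\rangle=\sum_{i=1}^k\langle\eta_i,f\rangle^2$ is nondecreasing in $k$. Since $(m+1)^3-m^3\le7m^2$, it follows for $m^3\le k\le(m+1)^3$ that
\[
\langle V_{m^3}f,f\rangle-7m^2\|b\|_\op\le\langle V_kf,f\rangle\le\langle V_{(m+1)^3}f,f\rangle+7m^2\|b\|_\op.
\]
As $V_k$ is self-adjoint, taking the supremum of $|\langle V_kf,f\rangle|$ over $f$ yields
\[
\|V_k\|_\op\le\|V_{m^3}\|+\|V_{(m+1)^3}\|+7m^2\|b\|_\op=o(m^{9/4})=o(k^{3/4})\quad\text{a.s.}
\]
Each block in \eqref{block} has operator norm at most $\|V_k\|_\op$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lin}]
Fix an outcome for which the conclusion of Lemma~\ref{lem-cubes} holds, and set
\[
r_k=\lambda_j[A_k]-\langle A_k\varphi_j,\varphi_j\rangle=\lambda_j[A_k]-k\lambda_j-\sum_{i=1}^k\theta_{i,j}.
\]
Then $r_0=0$, and Lemma~\ref{lem-ray} with $a=A_k/k$ gives
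\[
|r_k|\le\frac{8}{\gamma k}\|A_k-kc\|_\op^2=o(k^{1/2}).
\]
For $k=\nx$, the identity $X_i-\bar X=\varepsilon_i-U_n/n$ shows that
\[
n\hat c_x-A_k=\frac k{n^2}U_n\otimes U_n-\frac1n\big(U_k\otimes U_n+U_n\otimes U_k\big).
\]
Therefore, by \eqref{weyl},
\[
\sup_{0\le x\le1}\bigg|n\hat\lambda_j(x)-\nx\lambda_j-\sum_{i=1}^{\nx}\theta_{i,j}\bigg|
\le\frac3n\max_{k\le n}\|U_k\|^2+\max_{k\le n}|r_k|=o(n^{1/2}).
\]
The last step uses that $y_k=o(k^s)$, with $s>0$, implies $\max_{k\le n}|y_k|=o(n^s)$. Division by $\sqrt n$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm-joint}}
\label{proof-joint}

What remains is the invariance principle for the $\mathbb{R}^d$-valued sequence $(\bT_i)$. The original proof quotes it from Theorem~A.1 of Aue et al.\ (2009). For completeness, it is derived here by Gordin's method from the martingale invariance principle, in the following form; see Theorem~7.1.4 of Ethier and Kurtz (1986) or Theorem~2.1(i) of Whitt (2007).

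\begin{quote}
Let $(\bD_i)$ be martingale differences in $\mathbb{R}^d$. Suppose that $\E[\max_{1\le i\le n}\|\bD_i\|]=o(\sqrt n)$ and that $n^{-1}\sum_{i=1}^n\bD_i\bD_i^\top$ converges in probability to a nonrandom, possibly singular, matrix $\Gamma$. Then $n^{-1/2}\sum_{i=1}^{\lfloor n\cdot\rfloor}\bD_i\Longrightarrow\Gamma^{1/2}\bW$ in $D^d[0,1]$.
\end{quote}

\begin{lemma}\label{lem-fclt}
Under Assumption \ref{as-dep}, the series defining $\Sigma_d$ converge absolutely, and $n^{-1/2}\sum_{i=1}^{\lfloor n\cdot\rfloor}\bT_i\Longrightarrow\Sigma_d^{1/2}\bW$ in $D^d[0,1]$.
\end{lemma}

\begin{proof}
The variable $\theta_{\ell,j}$ is the inner product of $\rho_\ell$ with the unit vector $(0,\varphi_j)\otimes(0,\varphi_j)$. Since $\rho_\ell^*$ is centered and independent of $\cF_0$, it follows for $\ell\ge0$ that $\nu_2(\E[\theta_{\ell,j}|\cF_0])\le\beta_\ell$, and hence that $|\E[\theta_{0,j'}\theta_{\ell,j}]|\le\nu_2(\rho_0)\beta_\ell$. By Lemma~\ref{lem-var}, the series defining $\Sigma_d$ converge absolutely, and
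\[
\bZ_i=\sum_{\ell=1}^\infty\E[\bT_{i+\ell}|\cF_i]
\qquad\text{and}\qquad
\bD_i=\bT_i+\bZ_i-\bZ_{i-1}
\]
are well defined in mean square. Both are fixed measurable functions of $(\epsilon_i,\epsilon_{i-1},\ldots)$, and so form stationary ergodic sequences. The tower property gives $\E[\bD_i|\cF_{i-1}]=0$, and
\begin{equation}\label{gordin}
\sum_{i=1}^k\bT_i=\sum_{i=1}^k\bD_i+\bZ_0-\bZ_k.
\end{equation}

Any identically distributed, square-integrable vectors $Y_i$ satisfy
\[
\frac1n\E\Big[\max_{1\le i\le n}\|Y_i\|^2\Big]\le\frac1{\sqrt n}+\E\big[\|Y_1\|^2\,\mathbf{1}\{\|Y_1\|^2>\sqrt n\}\big]\to0.
\]
For $Y_i=\bZ_i$, this shows that $\max_{0\le k\le n}\|\bZ_0-\bZ_k\|=o_P(\sqrt n)$. For $Y_i=\bD_i$, it verifies the first condition of the martingale invariance principle. The second holds with $\Gamma=\E[\bD_0\bD_0^\top]$ by the ergodic theorem. Thus \eqref{gordin} gives the asserted convergence with $\Gamma$ in place of $\Sigma_d$.

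Finally, $n^{-1/2}\sum_{i=1}^n\bD_i$ has covariance matrix $\Gamma$, while $n^{-1/2}\sum_{i=1}^n\bT_i$ has covariance matrix
\[
\sum_{|\ell|<n}\Big(1-\frac{|\ell|}n\Big)\E[\bT_0\bT_\ell^\top]\to\Sigma_d.
\]
By \eqref{gordin}, the difference of these two vectors tends to zero in mean square, so that $\Gamma=\Sigma_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-joint}]
By Theorem~\ref{thm-lin}, the uniform distance between the normalized eigenvalue process and the process in Lemma~\ref{lem-fclt} tends to zero a.s. This proves the assertion for $\delta=0$. Restriction from $D^d[0,1]$ to $D^d[\delta,1]$ is continuous at every continuous path, so the case $\delta\in(0,1)$ follows from the continuous mapping theorem.
\end{proof}

\end{document}
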